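# A Cheap Jacobian Principle for Probabilistic Program Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract**

An SMCP³ move is specified by a program and its inverse, and its importance weight contains a $D\times D$ Jacobian determinant. Existing automation computes this determinant with $D$ passes of automatic differentiation and $O(D^3)$ further operations per particle. This paper shows that the code of the inverse makes that work unnecessary. When the two programs cancel algebraically, the determinant is a constant times a product of integer powers of the irreducible factors of the quantities they divide by. Its logarithm can then be computed exactly at $O((1+\delta)^4)$ times the cost of running the pair, in every dimension. Here $\delta$ is the degree up to which these quantities need to be factored. It is zero when each division introduces at most one new factor, and it does not grow under composition of moves. No decomposition into invertible layers is assumed. For division-free programs with exponentials, the overhead is always constant. By contrast, an unbiased weight obtained from $T$ black-box derivative passes through both programs can lose $\Omega(D/T)$ nats.

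## 1 INTRODUCTION

Automatic differentiation (AD) is practical because of the *cheap gradient principle*: a gradient costs a constant multiple of one function evaluation, in any dimension (Baur and Strassen, 1983). Change-of-variables corrections have had no such guarantee. They are known to be cheap for programs assembled from invertible layers with hand-derived determinants. For other programs, one builds the Jacobian matrix.

SMCP³ (Lew et al., 2023) allows sequential Monte Carlo (SMC) proposals to apply general deterministic transformations, and so it takes the second route. A move that runs in time $S$ and transforms $D$ real numbers is weighted in time $O(DS+D^3)$. Even when $S=O(D)$, the weight has cubic cost.

However, SMCP³ also asks the user for a program $f_L$ that undoes the forward program $f_K$. This program certifies that the move is valid, but plays no part in computing the determinant. We ask whether it should: *if a map and its inverse both have short programs, does the Jacobian determinant have one too?*

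We prove that it does, up to a factor that depends on an algebraic degree and not on the dimension. The determinants of the two programs multiply to one. So either of them can vanish only where the other has a pole, and poles come only from divisions. The divisions therefore determine the answer up to a list of exponents and a constant, and these do not depend on the particle.

**Contributions.**

1. A formula for the log-Jacobian of an algebraically invertible pair, and a program that evaluates it with overhead $O((1+\delta)^4)$ (Theorem 1). For parallel time, the principle holds for all rational programs with no degree parameter (Corollary 1).
2. Two lower bounds. Black-box derivatives of the inverse do not suffice (Theorem 2), and an approximate inverse would suffice only if matrices could be multiplied in nearly quadratic time (Proposition 2).
3. Proofs that algebraic cancellation is automatic for broad classes of programs (Theorems 3 and 4), and a compiler for the case $\delta=0$ that needs no symbolic factorization (Algorithm 1).

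We do not prove constant overhead for every program. Section 6 describes the case that remains open.

## 2 BACKGROUND

An SMCP³ move draws auxiliary variables, then applies $f_K$ to these and the old particle. This yields the new particle and the auxiliary variables of the backward proposal. The map $f_L$ recovers the inputs.

Fix the discrete values involved and a control path through both programs. We call the corresponding open set $U\subseteq\mathbb R^D$ of continuous inputs a *piece*. On a piece, $f_K$ and $f_L$ are straight-line programs $f$ and $g$, each with $D$ inputs and $D$ outputs, and
$$g(f(x))=x\qquad (x\in U).$$
The incremental weight is a ratio of model and proposal densities multiplied by $|J(x)|$, where $J(x)=\det f'(x)$ (Lew et al., 2023, Theorems 1 and 2). Our task is to compute $\log|J(x)|$.

**Cost model.** An instruction is a constant, an operation $+,-,\times,\div$, or a call to a primitive of bounded arity. Primitives must be $C^1$ near the arguments they receive, and $U$ need not be connected. Thus branching inside a primitive, as in ReLU, does not create new pieces.

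Instructions, partial derivatives of primitives, and $\log|\cdot|$ have unit cost, in exact arithmetic. Complex arithmetic is allowed, since it costs a constant factor. A program without primitives is called *rational*, or an *arithmetic circuit*.

**Local derivatives.** The *round trip* runs $f$ and then $g$. Let $S$ be its size, counting inputs. Let $\lambda(x)$ list the partial derivatives of each of its instructions with respect to that instruction's arguments. By the chain rule,
$$f'(x)=A(\lambda(x)),\qquad g'(f(x))=B(\lambda(x)),$$
where the entries of $A$ and $B$ are polynomials in $\lambda$, namely sums over paths in the computation graph.

**Example 2.1** (Rank-one update). Let $f(u,w,v)=(u,w,v+u\langle w,v\rangle)$. The Sherman–Morrison formula inverts $f$ with one division, by $1+\langle w,u\rangle$. This divisor equals $J$.

**Example 2.2** (Exchangeable mixing). For $k\geq3$, let $f(a,b,v)=(a,b,Mv)$, where the $k\times k$ matrix $M$ has diagonal entries $a$ and off-diagonal entries $b$. The entries of $M^{-1}$ are $(a+(k-2)b)/h$ and $-b/h$, where
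$$h=a^2+(k-2)ab-(k-1)b^2.$$
Now $J=(a-b)^{k-1}(a+(k-1)b)$. This is not a power of $h$. It is built from the two factors of $h$, which neither program needs to compute.

## 3 THE CHEAP JACOBIAN PRINCIPLE

To handle primitives, we treat some computed quantities as indeterminates. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.

**Definition 1** (Chart). A *chart* for $(f,g)$ consists of:

- a program that runs the round trip and computes a vector of *atoms* $z(x)\in\mathbb F^n$;
- an arithmetic circuit $C$ in variables $Z_1,\dots,Z_n$ that, for every $x\in U$, maps $z(x)$ to $\lambda(x)$ without dividing by zero.

Its *size* $s$ is their total size. Its *pivots* $v_1,\dots,v_r\in\mathbb F(Z)$ are the quantities by which $C$ divides. Substituting the outputs of $C$ makes $A$ and $B$ matrices over $\mathbb F(Z)$. The chart is *exact* if $BA=I$ over $\mathbb F(Z)$.

For rational programs, take $z(x)=x$. This chart has size $O(S)$, and its pivots are the divisors in the round trip. It is exact, because a rational identity that holds on an open set holds identically. Section 4 constructs exact charts for programs with primitives.

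The *primes* of a nonzero rational function $v$ are the irreducible factors of its reduced numerator and denominator, taken up to scalars. Let $d(v)$ be the sum of their degrees, without multiplicity. Let $\mathcal P$ be the set of primes of all pivots. Each pivot has an exponent vector $\operatorname{div}(v)\in\mathbb Z^{\mathcal P}$.

**Definition 2** (Splitting degree). The *splitting degree* of a chart is the least integer $\delta\ge0$ such that $\mathbb Q^{\mathcal P}$ is spanned by the following vectors:

- $\operatorname{div}(v)$, for every pivot $v$;
- the coordinate vector of each prime of a pivot $v$ with $d(v)\le\delta$.

Always $\delta\le\max_j d(v_j)$, but $\delta$ can be far smaller. Suppose the pivots can be ordered so that each has at most one prime that is absent from the earlier ones. Then their exponent vectors span $\mathbb Q^{\mathcal P}$ by triangular elimination. So $\delta=0$, even if the degrees are exponential in $s$.

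Any gate that never vanishes on the inputs $z(x)$ can be made a pivot by adding a division. In particular, a divisor that is computed as a product need not be factored again.

**Theorem 1** (Cheap Jacobian principle). *Suppose $(f,g)$ has an exact chart of size $s$ and splitting degree $\delta$.*

*(a) There are $c\neq0$ and integers $(e_p)_{p\in\mathcal P}$ such that, for all $x\in U$,*
$$J(x)=c\prod_{p\in\mathcal P}p(z(x))^{e_p}.$$

*(b) There is a straight-line program of size $O((1+\delta)^4s)$ that computes $\log|J(x)|$ for all $x\in U$. The implied constant is absolute.*

*(c) If $\delta=0$, there are a real $a_0$ and rational $a_1,\dots,a_r$ such that*
$$\log|J(x)|=a_0+\sum_{j=1}^r a_j\log|v_j(z(x))|.\tag{1}$$

The resulting weights are identical to those of SMCP³. Proper weighting and the central limit theorem therefore carry over unchanged.

Part (b) needs more than the known fact that a factor of a small circuit has a small circuit. There can be $\Theta(s)$ pivots, each depending on most of the program, so factoring them separately gives a bound quadratic in $s$. We factor them together.

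**Proposition 1** (Simultaneous factorization). *Let $C$ be an arithmetic circuit of size $s$ that is defined at some point, and let $\delta\ge1$. A single division-free circuit of size $O(\delta^4s)$ computes every prime of every pivot $v$ of $C$ with $d(v)\le\delta$.*

For parallel time, the parameter $\delta$ can be removed.

**Corollary 1.** *If $f$ and $g$ are rational and the round trip has depth $\Delta$, then $\log|J|$ has a program of depth $O(\Delta+\log S)$.*

**Derivatives of the inverse do not suffice.** Theorem 1 uses the intermediate values of both programs. Suppose that we could only run AD passes through them. For a linear map, a pass returns a product with its matrix, its inverse, or one of their transposes.

Proper weighting allows $|J|$ to be replaced by a nonnegative unbiased estimate $\hat J$. This lowers the expected log weight by $\log|J|-\mathbb E\log\hat J$.

**Theorem 2.** *Let $D\ge16$ and $1\le T\le D/16$. Consider the matrices $M=I+P$, where $P$ is an orthogonal projection on $\mathbb R^D$. Suppose a randomized algorithm makes at most $T$ adaptive products of vectors with $M$ or $M^{-1}$. Suppose it returns $\hat J\ge0$ with $\mathbb E\hat J=\det M$ for every such $M$. Then, for some such $M$,*
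$$\log\det M-\mathbb E\log\hat J\ \ge\ \frac{D}{100\,T}.$$

Section 5.3 realizes all these matrices by one program with $\delta=0$. Reading the code thus saves a factor of order $D$.

**An approximate inverse does not suffice.** The next result holds even though the inverse converges exponentially fast.

**Proposition 2.** *For $M\in\mathbb R^{3n\times3n}$ with $\|M\|<1/2$, let $f(M,v)=(M,(I+M)v)$. This map has size $O(n^2)$, and a program of size $O(kn^2)$ inverts it to relative error $2^{-k}$. Yet a straight-line program of size $m$ for its log-Jacobian yields one of size $O(m+n^2)$ for multiplying $n\times n$ matrices.*

## 4 AUTOMATING THE CHANGE OF VARIABLES

**Programs with arbitrary primitives.** A leapfrog step or a coupling layer is invertible whatever its force field or neural network computes. We capture this by evaluating the round trip symbolically.

Inputs become atoms, and arithmetic is performed in the field of rational functions. The local derivative of $\exp$ is its value, and that of $\log$ is the reciprocal of its argument. A primitive call otherwise receives new atoms for its value and its partial derivatives, unless we apply one of the following rules. Equality in the rules means equality of rational functions.

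- **Repetition.** A call with the same primitive and arguments as an earlier call reuses its value and derivatives.
- **Declared inverses.** Suppose that $\tau(\sigma(u;a);a)=u$ identically, and $y$ is the value of an earlier call $\sigma(u;a)$. Then $\tau(y;a)$ has value $u$ and derivatives $1/\sigma_u$ and $-\sigma_a/\sigma_u$. Examples are $\exp$ and $\log$ in either order, a CDF and its quantile function, and a monotone spline and its inverse.
- **Addition laws.** If $\exp u$ and $\exp u'$ have been called, then $\exp(\pm u\pm u')$ has value $(\exp u)^{\pm1}(\exp u')^{\pm1}$. Likewise, if $\log u$ and $\log u'$ have been called, then $\log(u^{\pm1}u'^{\pm1})$ has value $\pm\log u\pm\log u'$. The second term may be omitted.

An arithmetic instruction may also be treated as a primitive call, which hides an irrelevant division. We call $f$ and $g$ *formal inverses* if such an evaluation of the round trip returns the input atoms.

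**Theorem 3.** *Formal inverses have an exact chart of size $O(S)$. Hence their log-Jacobian can be computed in $O((1+\delta)^4S)$ operations, where $\delta$ is that chart's splitting degree.*

**Programs with exponentials.** For another large class, it is enough that $g(f(x))=x$ is true, whatever the reason. This class includes sigmoid, tanh and softmax.

**Theorem 4.** *Let $U$ be connected, and let $f$ and $g$ use only arithmetic, $\exp$, $\sin$ and $\cos$. Then they have an exact chart over $\mathbb C$. Its atoms are $x$ and certain exponentials $Y_1,\dots,Y_k$. Its pivots are the $Y_l$, followed by the divisors $v_j$ of the round trip.*

*If this chart has $\delta=0$, then*
$$\log|J|=a_0+\sum_j a_j\log|v_j|+\sum_l b_l u_l,\tag{2}$$
*where the $u_l$ are the arguments of the calls to $\exp$, and $a_j$ ($j\ge1$) and $b_l$ are rational. This costs $O(S)$, whatever the size of the chart. In particular, for programs without division the log-Jacobian always costs $O(S)$.*

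**Composing moves.** Degrees can grow exponentially under composition, but the splitting degree need not grow.

**Proposition 3.** *Suppose two composable pairs have exact charts over $\mathbb F$, with sizes $s_1,s_2$ and splitting degrees $\delta_1,\delta_2$. Then their composite has an exact chart of size at most $s_1+s_2$ and splitting degree at most $\max(\delta_1,\delta_2)$.*

**Finding the coefficients.** The coefficients in (1) can be found by solving a linear system, once per piece.

> **Algorithm 1** Compiling a log-Jacobian
>
> **Input:** an exact chart with pivots $v_1,\dots,v_r$.
>
> 1. Draw independent standard Gaussian points $\zeta_1,\dots,\zeta_{r+2}\in\mathbb F^n$.
> 2. Run $C$ at each $\zeta_i$. Form $A(\zeta_i)$ by forward accumulation and compute $y_i=\log|\det A(\zeta_i)|$.
> 3. Solve $a_0+\sum_j a_j\log|v_j(\zeta_i)|=y_i$ for $i=1,\dots,r+2$.
> 4. Return any solution $a$, or report failure if there is none.

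**Proposition 4.** *With probability one, any solution returned by Algorithm 1 satisfies (1) for every $x\in U$. If $\delta=0$, the algorithm returns a solution almost surely. Its cost is $O((r+1)(Ds+D^3)+r^3)$.*

The user therefore does not need to know $\delta$. If compilation succeeds, each later particle on that piece costs $O(s)$. If it fails, the usual Jacobian computation remains available.

## 5 EXAMPLES

The determinants below can be derived by hand. The examples show how the theory obtains them from code alone.

### 5.1 Trajectory Proposals

Let $\theta$ be a part of the trace that the move preserves. An arbitrary subprogram computes from $\theta$ an $n\times n$ tridiagonal matrix $M$, with diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j,\gamma_j$. The forward program turns noise $v$ into a trajectory $M^{-1}v$ by elimination. The backward program multiplies by $M$.

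Take the entries of $M$ as atoms. The pivots are $\Delta_j/\Delta_{j-1}$, where $\Delta_0=1$, $\Delta_1=\alpha_1$ and
$$\Delta_j=\alpha_j\Delta_{j-1}-\beta_{j-1}\gamma_{j-1}\Delta_{j-2}.$$
By induction, $\Delta_j$ is linear in $\alpha_j$ with coprime coefficients, so it is irreducible. Thus $\delta=0$, although the degrees grow with $n$ and the Jacobian matrix is dense. Given $M$, the compiled correction costs $O(n)$ instead of $O(n^3)$.

### 5.2 Mixture Weights

Consider the update $w_i\mapsto w_ie^{\phi_i}/\sum_jw_je^{\phi_j}$ on a simplex with $k\ge2$ components, where $\phi$ depends on preserved variables. The inverse uses $-\phi$.

The pivots are the atoms $e^{\phi_i}$, the irreducible polynomial $\Sigma=\sum_jw_je^{\phi_j}$, and $1/\Sigma$. Again $\delta=0$, and Algorithm 1 recovers
$$\log|J|=\sum_i\phi_i-k\log\Sigma.$$

Now compose any number of these moves, those of Section 5.1, and those of Example 2.2. By Proposition 3, the composite has $\delta\le2$. Its overhead is an absolute constant.

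### 5.3 A Program That Is Hard for Black-Box Methods

Let $O(\theta)$ be a product of $D$ reflections $I-2w_iw_i^\top/\|w_i\|^2$, and set
$$f(\theta,v)=\big(\theta,\ O(\theta)\operatorname{diag}(e^{\phi(\theta)})O(\theta)^\top v\big).$$
The coordinates of $w_i$ and $\phi$ are arbitrary primitives of the scalar $\theta$. Replacing $\phi$ by $-\phi$ gives a formal inverse. For $D\geq3$ the pivots $\|w_i\|^2$ and $e^{\phi_i}$ are irreducible, so $\delta=0$.

Taking $\phi_i\in\{0,\log2\}$ produces every matrix in Theorem 2. The primitives can be piecewise constant, with an independently chosen projection on each interval of $\theta$. Black-box work on one interval then reveals nothing about the others, while one compiled formula serves them all.

## 6 RELATED WORK AND DISCUSSION

**Probabilistic programming.** Lew et al. (2023) build the Jacobian matrix by forward-mode AD. Cusumano-Towner et al. (2020) reduce its size in involutive MCMC by detecting copied coordinates. Bijector libraries compose rules supplied for individual invertible layers (Dillon et al., 2017). Theorem 1 allows dense Jacobians, and intermediate steps that are neither invertible nor dimension-preserving. We know of no earlier dimension-free bound for this setting. Taking $g=f$ gives the same result for involutive MCMC.

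**Normalizing flows.** Coupling flows are designed to have both a cheap inverse and a cheap determinant (Dinh et al., 2017). Under our hypotheses, the first property implies the second. Residual flows have iterative inverses and estimate their log-determinants (Behrmann et al., 2019), which is the situation of Proposition 2. Draxler et al. (2024) use a learned inverse to estimate the *gradient* of the log-determinant. An importance weight requires its value.

**Algebraic complexity.** It is classical that a polynomial map with a polynomial inverse has constant Jacobian; Keller (1939) asked about the converse. Theorem 1(a) is the same argument about units, applied in a localized ring, and is familiar for birational maps. Our contribution is its use to bound the cost of Jacobians.

Proposition 1 builds on division elimination (Strassen, 1973), circuit factorization (Kaltofen, 1989), and the logarithmic-derivative approach of Dutta et al. (2018). The additional point is that one shared evaluation serves all pivots. Dumas et al. (2009) recover multiplicities of characteristic polynomial factors from a linear system in logarithms, much as Algorithm 1 does. Theorem 4 rests on Ax (1971). The use of rotation invariance in Theorem 2 follows earlier matrix–vector lower bounds (Braverman et al., 2020; Chewi et al., 2023).

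**Discussion.** We have not removed $\delta$ from the sequential bound. The remaining case is a pivot of high degree that splits into primes which the other pivots do not separate. Constant overhead in that case would have a strong consequence. Applied to $(\theta,v)\mapsto(\theta,M(\theta)v)$, it would show that for every rational family of matrices, the log-determinant is no harder than one product and one linear solve.

There are other limits. Compilation is per piece, so it helps only when pieces are revisited. For $\delta>0$ we prove that the short program exists, but do not bound the cost of finding its constants. Cancellations that depend on algebraic relations among radicals are covered only when a chart parametrizes those relations. Finally, the results assume exact arithmetic, and we have not studied numerical stability.

## References

James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

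Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22(3):317–330, 1983.

Jens Behrmann, Will Grathwohl, Ricky T. Q. Chen, David Duvenaud, and Jörn-Henrik Jacobsen. Invertible residual networks. In *ICML*, 2019.

Somnath Bhattacharjee, Mrinal Kumar, Shanthanu S. Rai, Varun Ramanathan, Ramprasad Saptharishi, and Shubhangi Saraf. Closure under factoring from a result of Furstenberg. arXiv preprint, 2025.

Mark Braverman, Elad Hazan, Max Simchowitz, and Blake Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

Richard P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206, 1974.

Sinho Chewi, Jaume de Dios Pont, Jerry Li, Chen Lu, and Shyam Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

Marco Cusumano-Towner, Alexander K. Lew, and Vikash K. Mansinghka. Automating involutive MCMC using probabilistic and differentiable programming. arXiv:2007.09871, 2020.

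Joshua V. Dillon et al. TensorFlow Distributions. arXiv:1711.10604, 2017.

Laurent Dinh, Jascha Sohl-Dickstein, and Samy Bengio. Density estimation using Real NVP. In *ICLR*, 2017.

Felix Draxler, Peter Sorrenson, Lea Zimmermann, Armand Rousselot, and Ullrich Köthe. Free-form flows: Make any architecture a normalizing flow. In *AISTATS*, 2024.

Jean-Guillaume Dumas, Clément Pernet, and B. David Saunders. On finding multiplicities of characteristic polynomial factors of black-box matrices. In *ISSAC*, 2009.

Pranjal Dutta, Nitin Saxena, and Amit Sinhababu. Discovering the roots: Uniform closure results for algebraic classes under factoring. In *STOC*, 2018.

Erich Kaltofen. Factorization of polynomials given by straight-line programs. In *Randomness and Computation*, pages 375–412. JAI Press, 1989.

Ott-Heinrich Keller. Ganze Cremona-Transformationen. *Monatshefte für Mathematik und Physik*, 47:299–306, 1939.

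Alexander K. Lew, George Matheos, Tan Zhi-Xuan, Matin Ghavamizadeh, Nishad Gothoskar, Stuart Russell, and Vikash K. Mansinghka. SMCP³: Sequential Monte Carlo with probabilistic program proposals. In *AISTATS*, 2023.

Volker Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264:184–202, 1973.

## Appendix

Appendix A describes the ring in which a circuit computes. Appendices B and C prove the upper bounds, Appendix D the lower bounds, and Appendix E the results of Section 4.

### A The Ring of a Circuit

Let $C$ be an arithmetic circuit that is defined at some point, meaning that it runs there without dividing by zero. Fix a polynomial representing each prime, and put
$$\mathcal R=\mathbb F[Z][\,1/p:p\in\mathcal P\,].$$

**Lemma 1.** *Every gate of $C$ lies in $\mathcal R$. The circuit is defined at $\zeta$ if and only if $p(\zeta)\ne0$ for all $p\in\mathcal P$. In that case, evaluation at $\zeta$ is a homomorphism $\mathcal R\to\mathbb F$ that sends each gate to its numerical value. The units of $\mathcal R$ are the elements $c\prod_{p\in\mathcal P}p^{e_p}$ with $c\neq0$ and $e_p\in\mathbb Z$.*

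*Proof.* We induct over the gates, inverting only the primes of the pivots met so far. Addition, subtraction and multiplication preserve the claims about gates.

A new pivot has the form $N/Q$, where $N$ is a polynomial and $Q$ is a product of earlier primes. Wherever the earlier gates are defined, its value is $N(\zeta)/Q(\zeta)$. So $N\ne0$, and the division is defined exactly when $N(\zeta)\neq0$. Every irreducible factor of $N$ is an earlier prime or a prime of this pivot, and every new prime divides $N$. Inverting the new primes therefore inverts the pivot, which completes the induction.

Finally, if $(N/Q)(N'/Q')=1$ in $\mathcal R$, then $NN'=QQ'$. By unique factorization, all irreducible factors of $N$ belong to $\mathcal P$. ∎

### B Proof of Proposition 1

Call a pivot $v$ *small* if $d(v)\le\delta$, and call its primes small.

**Step 1: a common line.** We choose $a,b\in\mathbb F^n$ such that:

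1. $C$ is defined at $a$;
2. $p(a+yb)$ has degree $\deg p$ in $y$, for every small prime $p$;
3. these univariate polynomials are pairwise coprime.

For (2), take $b\neq0$ outside the zero sets of the top homogeneous parts of the small primes. After a linear change of variables that makes $b$ a coordinate direction, these primes have constant leading coefficients in that coordinate. Distinct primes are coprime, so their resultant in that coordinate is a nonzero polynomial in the other coordinates. Conditions (1) and (3) therefore hold for $a$ outside finitely many hypersurfaces.

**Step 2: one shared evaluation.** Run $C$ on the input $a+yb+t(Z-a)$ in the ring
$$\mathcal T=\mathbb F[Z][y,t]/(y^\delta,t^{\delta+1}).$$
An element is stored as $\delta(\delta+1)$ coefficients, each computed by a gate of the new circuit.

The constant term of each pivot is the fixed nonzero scalar $v(a)$. So the pivot is invertible in $\mathcal T$, and its inverse is found by a triangular recurrence using only ring operations and constants. Each operation in $\mathcal T$ costs $O(\delta^4)$, and the whole run costs $O(\delta^4s)$.

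It remains to recover the primes of each small pivot from its truncated series in $O(\delta^4)$ further operations.

**Step 3: a linear recurrence.** Fix a small pivot $v=c\prod_ip_i^{m_i}$. Here the $m_i$ are nonzero integers, $d_i=\deg p_i$, and $\sum_id_i\le\delta$. Write
$$P_i=p_i(a+yb+t(Z-a))=\sum_{k=0}^{d_i}P_{i,k}(y)\,t^k.$$
Then $\deg_yP_{i,k}\le d_i-k$. The polynomial $P_{i,0}=p_i(a+yb)$ does not depend on $Z$, and $P_{i,0}(0)\neq0$. Setting $y=0$ and $t=1$ gives
$$p_i(Z)=\sum_kP_{i,k}(0).\tag{3}$$
So it suffices to compute the $P_{i,k}$.

In $\mathcal T$, define
$$Q_i=\frac{t\,\partial_tP_i}{P_i}=\sum_{k\ge1}Q_{i,k}t^k,\qquad W=\frac{t\,\partial_tv}{v}=\sum_{k\ge1}W_kt^k.$$
We can compute $W$ from Step 2 in $O(\delta^4)$ operations, and $W=\sum_im_iQ_i$. Comparing coefficients in $Q_iP_i=t\,\partial_tP_i$ gives
$$Q_{i,k}=\frac{kP_{i,k}-H_{i,k}}{P_{i,0}},\qquad H_{i,k}=\sum_{l=1}^{k-1}Q_{i,k-l}P_{i,l},\tag{4}$$
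where $P_{i,l}=0$ for $l>d_i$. Hence
$$\sum_im_i\frac{P_{i,k}}{P_{i,0}}\equiv\frac1k\Big(W_k+\sum_im_i\frac{H_{i,k}}{P_{i,0}}\Big)\pmod{y^\delta}.\tag{5}$$
Apart from $W_k$, the right side involves only coefficients with index below $k$.

**Step 4: solving the recurrence.** On tuples of polynomials with $\deg N_i<d_i$, consider the $\mathbb F$-linear map
$$(N_i)_i\longmapsto\sum_im_i\frac{N_i}{P_{i,0}}\bmod y^\delta.$$
This map is injective. Over the common denominator $\prod_iP_{i,0}$, the numerator of the sum has degree less than $\delta$. If it vanishes modulo $y^\delta$, it is zero. Coprimality then gives $P_{i,0}\mid N_i$, and so $N_i=0$.

The map therefore has a left inverse, which is a constant matrix of size at most $\delta\times\delta$. For $k=1,\dots,\delta$, apply this matrix to (5) to obtain the $P_{i,k}$, and then obtain the $Q_{i,k}$ from (4).

**Step 5: cost.** Each $H_{i,k}$ has at most $d_i$ nonzero terms, and each term costs $O(d_i\delta)$. Division by $P_{i,0}$ modulo $y^\delta$ also costs $O(d_i\delta)$, and needs only the fixed constant $1/P_{i,0}(0)$. Summing over $i$ and $k$ gives $O(\delta^2\sum_id_i^2)=O(\delta^4)$. The linear solves and (3) add $O(\delta^3)$. There are at most $s$ pivots, so the total is $O(\delta^4s)$. ∎

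### C Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The entries of $A$ and $B$ are polynomials in outputs of $C$, so they lie in $\mathcal R$. Exactness gives $\det B\cdot\det A=1$. Thus $\det A$ is a unit of $\mathcal R$, and Lemma 1 gives $\det A=c\prod_pp^{e_p}$. Evaluating at $z(x)$ proves (a).

Let $\mathcal P_\delta$ be the set of primes of pivots with $d(v)\le\delta$. By Definition 2, there are rationals $a_j$ and $b_p$ with
$$e=\sum_ja_j\operatorname{div}(v_j)+\sum_{p\in\mathcal P_\delta}b_p\mathbf 1_p.$$
Each $\log|v_j|$ equals a constant plus $\sum_p\operatorname{div}(v_j)_p\log|p|$. Therefore, wherever $C$ is defined,
$$\log|\det A|=a_0+\sum_ja_j\log|v_j|+\sum_{p\in\mathcal P_\delta}b_p\log|p|\tag{6}$$
for a single constant $a_0$. By Lemma 1, no logarithm has a zero argument at $z(x)$.

If $\delta=0$, then $\mathcal P_\delta$ is empty, which proves (c). In general, the atoms and pivots cost at most $s$, and the primes in $\mathcal P_\delta$ cost $O(\delta^4s)$ by Proposition 1. Formula (6) has at most $1+s+s\delta$ terms. This proves (b). ∎

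*Proof of Corollary 1.* We use two known results about division-free formulas over $\mathbb C$:

- Every factor of a polynomial with a formula of size $m$ has a formula of size $m^{O(1)}$ (Bhattacharjee et al., 2025).
- A formula of size $m$ can be rebalanced to depth $O(\log m)$ (Brent, 1974).

Use the chart $z(x)=x$ over $\mathbb C$. By tracking numerators and denominators, write each pivot as a quotient of two division-free formulas of depth $O(\Delta)$. They have size and degree $2^{O(\Delta)}$. Hence every prime has a formula of depth $O(\Delta)$, and there are at most $S\,2^{O(\Delta)}$ primes. Evaluate the primes in parallel and sum $\log|c|+\sum_pe_p\log|p|$ along a balanced tree. ∎

### D Proofs of the Lower Bounds

*Proof of Theorem 2.* Since $M^{-1}=I-P/2$, every query is equivalent to a product with $P$. Also $\det M=2^{\operatorname{rank}P}$. Put
$$q=\lfloor D/2\rfloor,\qquad k=\lfloor D/(16T)\rfloor.$$
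Then $k\geq1$ and $D/(32T)\le k\le D/16$. For $\rho\in\{q,q-k\}$, let $\mathsf P_\rho$ be the law of the algorithm's random seed and transcript when $P$ is a uniformly random projection of rank $\rho$.

The span $\mathcal K$ of past queries and answers is $P$-invariant, and $P$ is known on it. We may therefore assume that there are exactly $T$ queries, each a unit vector $v\perp\mathcal K$.

We claim that after $j$ queries, $\dim\mathcal K=2j$, and the restriction of $P$ to $\mathcal K^\perp$ is conditionally uniform of rank $\rho-j$. Given this, the next answer is
$$Pv=\beta v+\sqrt{\beta(1-\beta)}\,w,\qquad \beta\sim\operatorname{Beta}\Big(\frac{\rho-j}2,\frac{D-\rho-j}2\Big).$$
Here $w$ is independent of $\beta$ and uniform on the unit sphere of $(\mathcal K+\mathbb Rv)^\perp$. The plane spanned by $v$ and $w$ is invariant, and $P$ has rank one on it. The conditional law of $P$ is invariant under orthogonal maps that fix this plane and $\mathcal K$ pointwise. This proves the claim by induction.

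Only the law of $\beta$ depends on $\rho$. The divergence $\mathrm{KL}(\operatorname{Beta}(a,b)\,\|\,\operatorname{Beta}(a-h,b+h))$ is the first-order Taylor remainder of
$$t\mapsto\log\Gamma(a-t)+\log\Gamma(b+t),$$
expanded at $0$ and evaluated at $h$. In our case $h=k/2$, and all arguments of $\Gamma$ are at least $D/10$. For $u\ge1$ we have $(\log\Gamma)''(u)\le2/u$. So each query contributes at most
$$\frac12\Big(\frac k2\Big)^2\frac{40}{D}=\frac{5k^2}{D}.$$
By the chain rule, $\mathrm{KL}(\mathsf P_q\|\mathsf P_{q-k})\le5Tk^2/D\le5k/16$.

The variational inequality for relative entropy and unbiasedness now give
$$\mathbb E_q\log\hat J\le\log\mathbb E_{q-k}\hat J+\mathrm{KL}(\mathsf P_q\|\mathsf P_{q-k})\le(q-k)\log2+\frac{5k}{16}.$$
The average loss over projections of rank $q$ is thus at least $k(\log2-5/16)\ge D/(100T)$. Some projection has at least this loss. ∎

*Proof of Proposition 2.* If $y=(I+M)v$, then $\sum_{j<k}(-M)^jy=v-(-M)^kv$. This gives the approximate inverse.

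The log-Jacobian is $\log\det(I+M)$. Reverse-mode differentiation computes its gradient $(I+M)^{-\top}$ in $O(m+n^2)$ operations (Baur and Strassen, 1983). Given $n\times n$ matrices $X$ and $Y$, take
$$M=\varepsilon\begin{pmatrix}0&X&0\\0&0&Y\\0&0&0\end{pmatrix},\qquad \varepsilon=\frac1{2(1+\|X\|_F^2+\|Y\|_F^2)}.$$
Then $\|M\|<1/2$, and the upper right block of $(I+M)^{-1}$ is $\varepsilon^2XY$. ∎

### E Proofs for Section 4

*Proof of Theorem 3.* The symbolic evaluation defines a circuit $C$ with $O(1)$ gates and atoms per instruction.

By induction, at $z(x)$ this circuit reproduces the true values and local derivatives. Indeed, gates that are equal as rational functions have equal numerical values by Lemma 1, and each rule is a true identity. The added divisors are nonzero: exponentials and arguments of logarithms are positive, and differentiating a declared inverse identity gives $\tau_y\sigma_u=1$. So $C$ defines a chart of size $O(S)$.

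For exactness, fix an input index $i$. Run forward-mode AD over $\mathbb F(Z)$, starting from the $i$th coordinate vector. This assigns a tangent $\dot u$ to each instruction $u$.

Let $F_0$ be the subfield generated by the input atoms and the atoms for values of calls. Define a derivation $\partial:F_0\to\mathbb F(Z)$ by sending each of these atoms to the tangent of the instruction that introduced it. This is well defined because atoms are independent indeterminates. The value of every instruction lies in $F_0$.

We show by induction that $\dot u=\partial u$ for every instruction.

- For new atoms, this is the definition of $\partial$.
- For arithmetic, it follows from the sum, product and quotient rules.
- In a repeated call, the arguments are equal, so their tangents are equal by induction. The local derivatives are equal too.
- For $\tau(y;a)$ with $y=\sigma(u;a)$, we have $\partial y=\sigma_u\partial u+\sigma_a\cdot\partial a$. The tangent is $(\partial y-\sigma_a\cdot\partial a)/\sigma_u=\partial u$.
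- For $E=(\exp u)^{\pm1}(\exp u')^{\pm1}$, both the tangent and $\partial E$ equal $E(\pm\partial u\pm\partial u')$. For the logarithm rule, both equal $\pm\partial u/u\pm\partial u'/u'$.

The outputs of the round trip are the input atoms, so their tangents form the $i$th coordinate vector. By the chain rule, these tangents also form the $i$th column of $BA$. Hence $BA=I$. The cost bound follows from Theorem 1. ∎

The next proof uses the following result.

**Ax's theorem** (Ax, 1971, Theorem 3). *Let $F$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_D$ whose common constants are $\mathbb C$. Let $y_1,\dots,y_m\in F$ be linearly independent over $\mathbb Q$ modulo constants. Let $Y_l\in F^\times$ satisfy $\partial_iY_l=Y_l\,\partial_iy_l$ for all $i,l$. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,Y)\ge m+\operatorname{rank}(\partial_iy_l).$$

*Proof of Theorem 4.* Express $\sin u$ and $\cos u$ as linear combinations of $e^{iu}$ and $e^{-iu}$. Let $F$ be the fraction field of the complex-valued real-analytic functions on the connected set $U$.

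Modulo constants, the arguments of all exponentials generate a finitely generated torsion-free abelian group. Choose a basis $y_1,\dots,y_k$ consisting of integer combinations of these arguments, and put $Y_l=e^{y_l}$. Each exponential in the program is a constant times a Laurent monomial in $Y$.

Thus all values and local derivatives are computed from $(x,Y)$ by an arithmetic circuit that first inverts each $Y_l$, and afterwards divides only by the program's divisors. In particular, $y_l\in\mathbb C(x,Y)$.

We claim that $x_1,\dots,x_D,Y_1,\dots,Y_k$ are algebraically independent. Extend $y_1,\dots,y_k$ by some of the $x_i$ to a basis $y_1,\dots,y_m$ of the rational span of the $x_i$ and $y_l$ modulo constants. The matrix $(\partial_iy_l)$ then has rank $D$. By Ax's theorem, the field
$$\mathbb C(x,Y_1,\dots,Y_k,e^{y_{k+1}},\dots,e^{y_m})$$
has transcendence degree at least $m+D$. Removing the last $m-k$ generators leaves transcendence degree at least $D+k$. This proves the claim.

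Each entry of $BA-I$ vanishes at $(x,Y(x))$ for all $x\in U$. By the claim, its numerator is the zero polynomial. So the chart is exact.

If $\delta=0$, apply Theorem 1(c). Each $\log|Y_l|=\operatorname{Re}y_l$ is an integer combination of the arguments of the original calls to $\exp$, because the arguments arising from sine and cosine are purely imaginary. This gives (2), which uses only values computed by the round trip. If the programs have no division, the only pivots are the atoms $Y_l$, and so $\delta=0$. ∎

*Proof of Proposition 3.* Use the atoms of the first chart at $x$, and those of the second at $f_1(x)$, as disjoint sets of indeterminates. The two circuits together give all local derivatives of the round trip $g_1\circ g_2\circ f_2\circ f_1$, because $g_2(f_2(f_1(x)))=f_1(x)$.

The resulting chart is exact, since $B_1B_2A_2A_1=I$. Its primes are the disjoint union of the two sets of primes. The spanning condition in Definition 2 therefore holds on each summand at degree $\max(\delta_1,\delta_2)$. ∎

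*Proof of Proposition 4.* Let $\Omega\subseteq\mathbb F^n$ be the set where $C$ is defined. It is open and has full measure. On $\Omega$, put
$$\Psi=(1,\log|v_1|,\dots,\log|v_r|,\log|\det A|)\in\mathbb R^{r+2}.$$
By Appendix C, every real linear combination of the coordinates of $\Psi$ has the form $c+\sum_pb_p\log|p|$.

Suppose such a combination vanishes on a set of positive measure. By real analyticity, it vanishes on an open set. Differentiate it there, using Wirtinger derivatives if $\mathbb F=\mathbb C$. This gives the rational identities $\sum_pb_p\,\partial_ip/p=0$.

For each $p$, some $\partial_ip$ is nonzero and hence not divisible by $p$. Clearing denominators and reducing modulo $p$ gives $b_p=0$. It follows that $c=0$ as well. So each such combination either vanishes on all of $\Omega$ or vanishes only on a null set.

Let $W$ be the span of $\Psi(\Omega)$. As long as the sampled vectors $\Psi(\zeta_i)$ span a proper subspace of $W$, the next one lies outside that subspace almost surely. Since $\dim W\le r+2$, the samples span $W$ almost surely. Every linear relation that they satisfy then holds on all of $\Omega$, and in particular at every $z(x)$.

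If $\delta=0$, equation (6) shows that the system has a solution. The cost is that of $r+2$ Jacobian determinants and one linear solve. ∎
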